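# EXACT CONVERGENCE CONDITIONS FOR NEWTON'S METHOD COUPLED WITH PARAMETRIC APPROXIMATIONS OF CONVEX MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the long-time behavior of the approximate continuous Newton method

$$\nabla^2 f(u(t),\epsilon(t))\dot u(t)+\dot\epsilon(t)\frac{\partial^2 f}{\partial\epsilon\partial x}(u(t),\epsilon(t))+\nabla f(u(t),\epsilon(t))=0$$

and of its variational form $e^{-t}p\in\partial f(u(t),\epsilon(t))$. Here each $f(\cdot,\epsilon)$ is a closed convex function on a real Hilbert space, with a minimizer $x(\epsilon)$, and $\epsilon(t)\to0$. Alvarez and Pérez proved that $|u(t)-x(\epsilon(t))|\to0$ when the family is smooth and $\beta(\epsilon)$-strongly convex and $e^t\beta(\epsilon(t))\to+\infty$. Assuming neither smoothness nor strong convexity, we give a necessary and sufficient condition for this conclusion to hold for every $p$, and a two-sided estimate of the worst-case error. For strictly convex families on $\mathbb R^n$ with semialgebraic subdifferential, the condition becomes $e^t\epsilon(t)^\kappa\to+\infty$ for a single rational $\kappa$. Even when it fails, bounded continuous trajectories of such families converge if $\epsilon(t)$ avoids finitely many exponential rates. Finally, we treat regularly or rapidly varying barrier and penalty approximations of convex programs in $\mathbb R^n$ with analytic data and a nonempty bounded optimal set. For these we find the asymptotic position of every trajectory under every parametrization.

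**Key words.** Convex minimization, continuous Newton method, optimal trajectory, well-posedness, penalty methods, asymptotic analysis.

**AMS subject classifications.** 34G20, 34D05, 49K40, 90C25, 90C31

**1. Introduction.** For a smooth convex function $f$ on a real Hilbert space $H$, the continuous Newton method for

$$(P)\qquad \min\{f(x):x\in H\}$$

is the equation $\nabla^2f(u)\dot u+\nabla f(u)=0$. It damps the gradient by the factor $e^{-t}$, and so it converges exponentially when $f$ is strongly convex. Without strong convexity, even a bounded trajectory may have several limit points (Bolte and Pauwels [9]). Degenerate or constrained problems are therefore usually approached through approximations

$$(P^\epsilon)\qquad \min\{f(x,\epsilon):x\in H\},$$

whose solutions $x(\epsilon)$ select a point $\hat x\in\operatorname{Argmin}f$ as $\epsilon\to0$.

Alvarez and Pérez [3] let the parameter move with time and introduced the system

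$$(ACN)\qquad \nabla^2 f(u(t),\epsilon(t))\dot u(t)+\dot\epsilon(t)\frac{\partial^2 f}{\partial\epsilon\partial x}(u(t),\epsilon(t))+\nabla f(u(t),\epsilon(t))=0.$$

Along each solution, $e^t\nabla f(u(t),\epsilon(t))$ is a constant vector $p$. This gives their variational characterization

$$(1)\qquad u(t)\in U_p(t):=\operatorname{Argmin}\{f(x,\epsilon(t))-e^{-t}\langle p,x\rangle:x\in H\}.$$

Their main theorem states that $u(t)\to\hat x$ if $x(\epsilon)\to\hat x$, the family is smooth and strongly convex with parameter $\beta(\epsilon)$, and

$$(2)\qquad \lim_{t\to+\infty}e^t\beta(\epsilon(t))=+\infty.$$

The same system appears in time-varying optimization as a prediction-correction flow, for which Fazlyab, Paternain, Preciado and Ribeiro [15] prove tracking under uniform strong convexity. The regularized Newton dynamics of Attouch and Svaiter [6] and Abbas [1] need no strong convexity, but they change the equation by a Levenberg–Marquardt term. For $(ACN)$ itself, two questions remain. Exactly when do all trajectories follow the optimal path? And what do they do otherwise?

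We answer the first question in §3, for any family of closed proper convex functions that attain their minima. The criterion (Theorem 3.2) has two independent parts. One asks that $e^t$ times the growth of $f(\cdot,\epsilon(t))$ around $x(\epsilon(t))$ stay away from zero, where (2) asks that it tend to infinity. The other asks that the level sets of height $O(e^{-t})$ shrink weakly to a point. The uniform version of the criterion is a parametric form of the classical duality between well-posedness and Fréchet differentiability of the conjugate (Asplund and Rockafellar [4], Dontchev and Zolezzi [13]). In infinite dimension, convergence of each trajectory is strictly weaker than uniform convergence, and necessity rests on a category argument. As an application, we find the exact condition for the viscosity method, for every closed proper convex function that has a minimizer.

The second question needs some structure, in view of [9]. In §4 we consider strictly convex families on $\mathbb R^n$ with semialgebraic subdifferential. Condition (2) becomes exact once $\beta(\epsilon)$ is replaced by a suitable power of $\epsilon$. If only the existence of a limit is required, (2) can be dropped: bounded solutions converge as long as $\epsilon(t)$ avoids finitely many exponential rates.

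In §5 we consider barrier and penalty methods for convex programs in $\mathbb R^n$ with a bounded optimal set. The data are analytic, or satisfy a weaker condition, and the penalty is regularly or rapidly varying. We prove that for every parametrization, $u(t)-X_p(s(t))\to0$, where $X_p$ is an explicit continuous curve in the optimal set and $s(t)$ is an explicit scalar. The case $p=0$ is the convergence of the optimal path, studied by Cominetti and San Martín [12], Auslender, Cominetti and Haddou [7], Cominetti [11], Alvarez [2] and Champion [10]. For the logarithmic barrier in linear programming, limits of perturbed central paths were analyzed by Mizuno, Todd and Ye [17] and Holder [16], and we claim no novelty in that case.

**2. Preliminaries.**

**2.1. Basic assumptions.** Let $H\neq\{0\}$ be a real Hilbert space. For $0<\epsilon\le\epsilon_0$, let $f(\cdot,\epsilon):H\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. Gradients and subdifferentials are taken in $x$. Our standing hypothesis is

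$$(H_0)\qquad \text{each } f(\cdot,\epsilon)\text{ has a minimizer; we fix one and call it }x(\epsilon).$$

A *parametrization* is any function $\epsilon:[0,+\infty)\to(0,\epsilon_0]$ that tends to $0$. A *trajectory with residual* $p\in H$ is a function $u$ that satisfies (1) for all large $t$. It *tracks* if $|u(t)-x(\epsilon(t))|\to0$. We say that *the method tracks the optimal path* if, for every $p\in H$, trajectories exist and all of them track. Under the additional hypothesis

$$(H_1)\qquad x(\epsilon)\to\hat x\ \text{ in norm as }\epsilon\to0,$$

tracking is the same as norm convergence to $\hat x$.

Suppose that the functions $f(\cdot,\epsilon)$ have a common open domain $\Omega$, that $f\in C^2(\Omega\times(0,\epsilon_0])$, and that $\epsilon(\cdot)$ is $C^1$. Then every solution of $(ACN)$ on a half-line is a trajectory. If the Hessians are invertible, the converse follows from the implicit function theorem.

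Recall that $f(\cdot,\epsilon)$ *epi-converges* to $f$ on $\mathbb R^n$ if, whenever $\epsilon_k\to0$, we have $\liminf f(x_k,\epsilon_k)\ge f(x)$ for every sequence $x_k\to x$, and for each $x$ some such sequence satisfies $f(x_k,\epsilon_k)\to f(x)$. The following fact is standard.

**LEMMA 2.1.** *Let $H=\mathbb R^n$, and let $f(\cdot,\epsilon)$ epi-converge to a closed proper convex function $f$ whose optimal set $S$ is nonempty and bounded. Let $p\in\mathbb R^n$ and $(\delta_k,\epsilon_k)\to(0,0)$. Then $F_k:=f(\cdot,\epsilon_k)-\delta_k\langle p,\cdot\rangle$ has minimizers for large $k$. They stay bounded, and their limit points lie in $S$.*

*Proof.* Take $y_k\to y\in S$ with $F_k(y_k)\to\min f$, and an open ball containing $S$. Any limit point of points $z_k$ with $F_k(z_k)\le F_k(y_k)$ lies in $S$. Hence, for large $k$, the closed convex set $\{F_k\le F_k(y_k)\}$ misses the boundary of the ball. Since it contains $y_k$, it lies inside the ball, and the assertions follow. $\square$

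**2.2. The strongly convex case.** For comparison, we state the theorem to be improved.

**THEOREM 2.2** (Alvarez and Pérez [3, Theorem 4.1]). *In the smooth setting above, let $f(\cdot,\epsilon)$ be strongly convex with parameter $\beta(\epsilon)$. For each $u_0\in\Omega$, $(ACN)$ has a unique global solution with $u(0)=u_0$, and*

$$(3)\qquad |u(t)-x(\epsilon(t))|\le \frac{e^{-t}|p|}{\beta(\epsilon(t))},\qquad p=\nabla f(u_0,\epsilon(0)).$$

*In particular, $(H_1)$ and (2) imply $u(t)\to\hat x$.*

In this setting $u_0\mapsto p$ is a bijection from $\Omega$ onto $H$. A statement about all residuals is then a statement about all initial points.

**3. An exact criterion for convergence.** We replace $\beta(\epsilon)$ by the growth function

$$\omega(r,\epsilon):=\inf\{f(x,\epsilon)-f(x(\epsilon),\epsilon):|x-x(\epsilon)|=r\}\in[0,+\infty],\qquad r>0.$$

By convexity, $\omega(r,\epsilon)/r$ is nondecreasing in $r$. We also use the rescaled functions

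$$\Phi_t(h):=e^t\big[f(x(\epsilon(t))+h,\epsilon(t))-f(x(\epsilon(t)),\epsilon(t))\big].$$

Thus $\Phi_t\ge0$ and $\Phi_t(0)=0$. Moreover, $x(\epsilon(t))+v\in U_p(t)$ if and only if $v$ minimizes $\Phi_t-\langle p,\cdot\rangle$. Rescaling is the idea behind [5] and [3, §5]. Here the scale is $e^{-t}$ rather than $\beta(\epsilon)$.

**3.1. The distance to the optimal path.** With the convention $\sup\emptyset=0$, put

$$R(\delta,\epsilon):=\sup\{r>0:\omega(r,\epsilon)\le\delta r\}.$$

**PROPOSITION 3.1.** *Assume $(H_0)$. Fix $t\ge0$ and $L>0$, and write $R=R(Le^{-t},\epsilon(t))$.*

(i) *If $R<+\infty$ and $|p|\le L$, then $U_p(t)$ is nonempty and each $u\in U_p(t)$ satisfies $|u-x(\epsilon(t))|\le R$.*

(ii) *If $U_p(t)\ne\emptyset$ for all $|p|\le2L$, then*
$$\sup\{|u-x(\epsilon(t))|:\ u\in U_p(t),\ |p|\le 2L\}\ge R/2.$$

*Proof.* (i) If $|h|>R$, then $\Phi_t(h)>L|h|\ge\langle p,h\rangle$. So the closed convex set $\{h:\Phi_t(h)\le\langle p,h\rangle\}$, which contains $0$, lies in the closed ball of radius $R$. It is weakly compact. Hence $\Phi_t-\langle p,\cdot\rangle$ attains its minimum, and does so only in that set.

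(ii) Let $0<r<R$ and $\eta>0$. Choose $h$ with $|h|=r$ and $\Phi_t(h)\le(L+\eta)r$, and put $p=2Lh/r$. If $v$ minimizes $\Phi_t-\langle p,\cdot\rangle$, then
$$2L|v|\ge\langle p,v\rangle-\Phi_t(v)\ge\langle p,h\rangle-\Phi_t(h)\ge(L-\eta)r.$$
Let $\eta\to0$ and $r\to R$. $\square$

Under strong convexity we have $\omega(r,\epsilon)\ge\beta(\epsilon)r^2/2$, so (i) gives (3) up to a factor $2$. By (ii), the new estimate is optimal in the worst case for every family, up to a factor $2$ in the residual and in the error.

**3.2. Asymptotic behavior of the trajectories.** Consider the conditions

$$(C_1)\qquad \liminf_{t\to+\infty}e^t\omega(r,\epsilon(t))>0\quad\text{for every }r>0;$$

$$(C_2)\qquad \text{if }t_k\to+\infty\text{ and both }h_k\text{ and }\Phi_{t_k}(h_k)\text{ are bounded, then }h_k\rightharpoonup0;$$

$$(C_3)\qquad \lim_{t\to+\infty}e^t\omega(r,\epsilon(t))=+\infty\quad\text{for every }r>0.$$

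We say that tracking is *uniform* if, for each $L>0$, the sets $U_p(t)$ with $|p|\le L$ are all nonempty for large $t$, and
$$\sup\{|u-x(\epsilon(t))|:u\in U_p(t),\ |p|\le L\}\to0.$$

**THEOREM 3.2.** *Assume $(H_0)$, and let $\epsilon(t)$ be any parametrization.*

(i) *The following statements are equivalent:*

- (a) *the method tracks the optimal path;*
- (b) *the set $G$ of residuals that admit at least one tracking trajectory is dense and not meagre in $H$;*
- (c) *$(C_1)$ and $(C_2)$ hold.*

(ii) *Tracking is uniform if and only if $(C_3)$ holds.*

(iii) *If $\dim H<+\infty$, then* (a) *is equivalent to $(C_3)$.*

*In particular, under $(H_1)$, trajectories exist for every residual and all converge in norm to $\hat x$ if and only if $(C_1)$ and $(C_2)$ hold.*

*Proof.* (c)$\Rightarrow$(a). Fix $p\in H$ and $r>0$. We claim that, for large $t$,

$$(4)\qquad \Phi_t(h)>\langle p,h\rangle\quad\text{whenever }|h|=r.$$

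Otherwise there are $t_k\to+\infty$ and $|h_k|=r$ with $0\le\Phi_{t_k}(h_k)\le\langle p,h_k\rangle$. Then $h_k\rightharpoonup0$ by $(C_2)$. Hence $\Phi_{t_k}(h_k)\to0$, contrary to $(C_1)$.

By (4), the convex set $\{\Phi_t\le\langle p,\cdot\rangle\}$ lies in the ball of radius $r$. As in Proposition 3.1, $U_p(t)$ is nonempty and lies within distance $r$ of $x(\epsilon(t))$.

(a)$\Rightarrow$(b) is Baire's theorem.

(b)$\Rightarrow$(c). Let $g_t\ge0$ be the Fenchel conjugate of $\Phi_t$. If $p\in G$, the function $\Phi_t-\langle p,\cdot\rangle$ has minimizers $v(t)\to0$. Therefore

$$(5)\qquad 0\le g_t(p)=\langle p,v(t)\rangle-\Phi_t(v(t))\le|p|\,|v(t)|\to0\qquad(p\in G).$$

Let $t_k\to+\infty$, let $h_k$ be bounded, and suppose $\Phi_{t_k}(h_k)\le C$. Fenchel's inequality and (5) give $\limsup\langle p,h_k\rangle\le C$ for $p\in G$. A weak limit point $h$ of $(h_k)$ thus satisfies $\langle p,h\rangle\le C$ for a dense set of $p$, so $h=0$. This proves $(C_2)$.

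Suppose that $(C_1)$ fails. Then there are $r>0$, $t_k\to+\infty$ and $|h_k|=r$ with $\Phi_{t_k}(h_k)\to0$. By $(C_2)$, $h_k\rightharpoonup0$. Define

$$A_N:=\{p:\text{ for each }k\ge N\text{ there is }v\text{ with }|v|\le r/2\text{ and }p\in\partial\Phi_{t_k}(v)\}.$$

Each $A_N$ is closed, because closed balls are weakly compact and the graph of a subdifferential is sequentially weak-strong closed. The sets $A_N$ cover $G$, so one of them has an interior point. Since $G$ is dense, this $A_N$ contains a closed ball of radius $\eta>0$ centered at some $p_0\in G$.

Put $q_k=p_0+\eta h_k/r$. For $k\ge N$ there is $v_k\in\partial g_{t_k}(q_k)$ with $|v_k|\le r/2$. By (5),
$$g_{t_k}(q_k)\le g_{t_k}(p_0)+\langle v_k,q_k-p_0\rangle\le \eta r/2+o(1).$$
On the other hand,
$$g_{t_k}(q_k)\ge\langle q_k,h_k\rangle-\Phi_{t_k}(h_k)=\langle p_0,h_k\rangle+\eta r-\Phi_{t_k}(h_k)\to\eta r.$$
This contradiction proves (i).

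By Proposition 3.1, tracking is uniform exactly when $R(Le^{-t},\epsilon(t))\to0$ for every $L$. Since $\omega(r,\epsilon)/r$ is monotone, this means that for all $L,r>0$ we eventually have $e^t\omega(r,\epsilon(t))>Lr$. That is $(C_3)$, which proves (ii).

If $(C_3)$ fails, there are $t_k\to+\infty$ and $|h_k|=r>0$ with $\Phi_{t_k}(h_k)$ bounded. In finite dimension this violates $(C_2)$. Together with (i) and (ii), this proves (iii). $\square$

REMARK. The hypotheses of Theorem 2.2, together with (2), imply $(C_3)$. So its convergence statement is a special case of (ii). The proof above never uses $\epsilon(t)\to0$, and it applies equally to a time-varying convex objective as in [15].

EXAMPLE 1. *Viscosity method.*

Let $f$ be closed, proper and convex, with $S=\operatorname{Argmin}f\ne\emptyset$, and let $f(x,\epsilon)=f(x)+\frac\epsilon2|x|^2$. It is classical that $(H_1)$ holds, with $\hat x$ the element of least norm in $S$ (see [5]). Condition (2) reads $e^t\epsilon(t)\to+\infty$.

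**PROPOSITION 3.3.** *For the viscosity method, all trajectories converge in norm to $\hat x$*

(i) *if and only if $e^t\epsilon(t)\to+\infty$, when $S\ne\{\hat x\}$;*

(ii) *if and only if $\liminf e^t\epsilon(t)>0$, when $S=\{\hat x\}$ and some minimizing sequence of $f$ does not converge in norm;*

(iii) *for every parametrization, when all minimizing sequences of $f$ converge in norm to $\hat x$.*

*Proof.* We use $\omega(r,\epsilon)\ge\epsilon r^2/2$ and the inequality

$$(6)\qquad f(y,\epsilon)-f(x(\epsilon),\epsilon)\le f(y)-\min f+\tfrac\epsilon2|y|^2.$$

In case (i), the stated condition gives $(C_3)$. If instead $e^{t_k}\epsilon(t_k)$ is bounded along some $t_k\to+\infty$, take $y\in S\setminus\{\hat x\}$. By (6), the vectors $h_k=y-x(\epsilon(t_k))$ violate $(C_2)$.

Now let $S=\{\hat x\}$. Suppose $h_k$ and $\Phi_{t_k}(h_k)$ are bounded, and put $y_k=x(\epsilon(t_k))+h_k$. Then
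$$f(y_k)\le f(\hat x,\epsilon(t_k))+O(e^{-t_k})\to\min f.$$
Thus $y_k$ is a bounded minimizing sequence, and $y_k\rightharpoonup\hat x$. So $(C_2)$ holds for every parametrization. In case (iii) we even have $h_k\to0$ in norm, which gives $(C_3)$.

In case (ii), convexity provides $r>0$ and a minimizing sequence $y_n$ with $|y_n-\hat x|=2r$. Once $|x(\epsilon)-\hat x|\le r$, we may apply (6) to $y_n$ and let $n\to\infty$. This gives

$$(7)\qquad \omega(r,\epsilon)\le\tfrac\epsilon2(|\hat x|+2r)^2.$$

Hence $(C_1)$ is equivalent to $\liminf e^t\epsilon(t)>0$. $\square$

REMARK. Neither of $(C_1)$ and $(C_2)$ implies the other: take $\epsilon(t)=e^{-t}$ in case (i), and $\epsilon(t)=e^{-2t}$ in case (ii). With $\epsilon(t)=e^{-t}$ in case (ii), every trajectory converges, although (7) shows that $(C_3)$ fails. So Theorem 3.2(iii) does not extend to infinite dimension.

**4. Semialgebraic approximations.** In this section $H=\mathbb R^n$ and, besides $(H_0)$, we assume

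$$(H_2)\qquad\begin{array}{l} f(\cdot,\epsilon)\text{ is strictly convex on its domain, and the set}\\ \{(x,q,\epsilon):0<\epsilon\le\epsilon_0,\ q\in\partial f(x,\epsilon)\}\text{ is semialgebraic.}\end{array}$$

Only the subdifferential has to be semialgebraic. Strictly convex logarithmic barrier schemes with polynomial data are therefore included, and so are those of semidefinite programming.

We use the Tarski–Seidenberg theorem and two standard facts (see [8, 14]).

- A positive semialgebraic function of $\epsilon>0$ is equivalent, as $\epsilon\to0$, to $c\epsilon^\kappa$ with $c>0$ and $\kappa$ rational.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. One may take the product of the nonzero polynomials in a description of the set by sign conditions. In particular, the degree can be bounded uniformly over the fibers of a semialgebraic family.

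The uniformity of exponents used in the next proof is also a familiar feature of this geometry [14].

**THEOREM 4.1.** *Let $H=\mathbb R^n$, and assume $(H_0)$ and $(H_2)$. There are a rational number $\kappa\ge0$ and a finite set $K$ of positive rationals, depending only on the family, such that the following holds for every parametrization.*

(i) *The method tracks the optimal path if and only if $e^t\epsilon(t)^\kappa\to+\infty$.*

(ii) *If $|t+\nu\ln\epsilon(t)|\to+\infty$ for each $\nu\in K$, then every bounded continuous trajectory converges.*

*Proof.* (i) With $\inf\emptyset=+\infty$, define
$$\mu(r,\epsilon):=\min\big\{1,\ \inf\{|q|:q\in\partial f(x,\epsilon),\ |x-x(\epsilon)|\ge r\}\big\}.$$
This function is semialgebraic and nondecreasing in $r$. We claim that

$$(8)\qquad \min\{1,\omega(r,\epsilon)/r\}\le\mu(r,\epsilon)\le\omega(2r,\epsilon)/r.$$

The first inequality follows from $f(x,\epsilon)-f(x(\epsilon),\epsilon)\le|q|\,|x-x(\epsilon)|$. For the second, let $|y-x(\epsilon)|=2r$ and $\lambda>[f(y,\epsilon)-f(x(\epsilon),\epsilon)]/r$. A minimizer $z$ of the coercive function $f(\cdot,\epsilon)+\lambda|\cdot-y|$ satisfies $|z-y|<r$, so $|z-x(\epsilon)|\ge r$. Also, $\partial f(z,\epsilon)$ contains a vector of norm at most $\lambda$. Hence $\mu(r,\epsilon)\le\lambda$, and (8) follows.

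By (8) and Theorem 3.2(iii), the method tracks the optimal path if and only if $e^t\mu(r,\epsilon(t))\to+\infty$ for all small $r>0$.

The minimizer $x(\epsilon)$ is unique and spheres are compact, so $\omega>0$ and hence $\mu>0$. Thus $\mu(r,\epsilon)\sim c(r)\epsilon^{\kappa(r)}$, where $c(r)>0$ and $\kappa(r)\ge0$ is rational and nonincreasing in $r$.

There is a nonzero polynomial $Q$ with $Q(r,\epsilon,\mu(r,\epsilon))=0$, and $Q(r,\cdot,\cdot)\not\equiv0$ for all small $r$. For such $r$, two distinct monomials $\epsilon^a\mu^b$ of $Q(r,\cdot,\cdot)$ must have the same order as $\epsilon\to0$. This confines $\kappa(r)$ to a finite set independent of $r$. Being monotone, $\kappa(r)$ equals a constant $\kappa$ for all small $r$, and (i) follows.

(ii) Fix $p$ and a coordinate $i$, and consider
$$\{(\delta,\epsilon,x_i):\delta>0,\ \delta p\in\partial f(x,\epsilon)\}\subset\mathbb R^3.$$
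By strict convexity this set is the graph of a function of $(\delta,\epsilon)$, so it has empty interior. As $p$ varies, these sets form a semialgebraic family. Each therefore lies in the zero set of a nonzero polynomial
$$\sum_{0\le a,b\le D}\delta^a\epsilon^bQ_{ab}(y),$$
with $D$ independent of $p$ and $i$. Let $K=\{b/a:1\le a,b\le D\}$.

Put $\delta=e^{-t}$ and $\epsilon=\epsilon(t)$. The logarithm of the ratio of two distinct monomials $\delta^a\epsilon^b$ and $\delta^{a'}\epsilon^{b'}$ is
$$-(a-a')t+(b-b')\ln\epsilon(t).$$
Its absolute value tends to $+\infty$. This is the hypothesis when $a-a'$ and $b-b'$ have opposite signs, and it is automatic otherwise.

Let $u$ be a bounded continuous trajectory with residual $p$, and let $u_i(t_k)\to y$ with $t_k\to+\infty$. Along a subsequence, one fixed monomial $\delta^a\epsilon^b$ is the largest among those with $Q_{ab}\not\equiv0$. Dividing the polynomial identity by it and passing to the limit gives $Q_{ab}(y)=0$. So $u_i$ has finitely many limit points. The limit set of a bounded continuous function is connected, and therefore $u_i$ converges. $\square$

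REMARK. Boundedness is automatic in the situation of Lemma 2.1. The hypothesis of (ii) holds for $\epsilon(t)=e^{-\alpha t}$ for all but finitely many $\alpha>0$. It also holds whenever $-\ln\epsilon(t)/t$ tends to $0$ or to $+\infty$. Example 2 below shows that it cannot be omitted.

**5. Barrier and penalty methods.** Consider the convex program

$$(CP)\qquad\min\{f_0(x):f_i(x)\le0,\ i=1,\dots,m\},$$

where $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are convex, possibly nonsmooth. Let $f$ equal $f_0$ on the feasible set and $+\infty$ elsewhere. We assume

$$(H_3)\qquad\begin{array}{l}\text{the optimal set }S\text{ is nonempty and bounded, and any of }f_0,\dots,f_m\\ \text{that is constant on a nontrivial segment is constant on the line through it.}\end{array}$$

The second requirement is the type of hypothesis used for the optimal path in [2, 11]. It holds for analytic functions and for strictly convex ones. Recall that a finite convex function that is constant on a line is constant on every parallel line [18, Theorem 8.6].

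The approximation is
$$f(x,\epsilon)=f_0(x)+\sum_{i=1}^m\theta_\epsilon(f_i(x)).$$
Here $\theta_\epsilon:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, convex and nondecreasing, and it is finite and differentiable on $(-\infty,0)$. For $z>0$ write $\pi_\epsilon(z):=\theta_\epsilon'(-z)$, which is nonincreasing in $z$. We assume that, as $\epsilon\to0$,

$$(H_4)\qquad\begin{array}{l}f(\cdot,\epsilon)\text{ epi-converges to }f,\quad 0<\pi_\epsilon(z)\to0\text{ for each }z>0,\text{ and for some }\rho\in(0,+\infty],\\ \pi_\epsilon(b)/\pi_\epsilon(a)\to(a/b)^\rho\quad\text{whenever }0<a<b.\end{array}$$

For $\rho=+\infty$ the last limit means $0$. By Lemma 2.1, $(H_0)$ holds once $\epsilon_0$ is small enough.

The parametrization will enter only through the slack at which the slope of the penalty equals $e^{-t}$. With $\sup\emptyset=0$, set
$$s(\delta,\epsilon):=\sup\{z>0:\pi_\epsilon(z)\ge\delta\}\in[0,+\infty],\qquad s(t):=s(e^{-t},\epsilon(t)).$$

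**5.1. Centers and limit curves.** Given an ordered pair $(x,y)$ of distinct points of $S$, let $J$ be the set of indices $j\ge1$ such that $f_j$ is not constant on $[x,y]$. Put
$$\ell_j(\tau):=f_j(x+\tau(y-x)),\qquad M(\tau):=\max_{j\in J}\ell_j(\tau).$$
Hypothesis $(H_3)$ has the following consequences.

- The function $f_0$ and the $f_i$ with $i\notin J$ are invariant under translations parallel to $y-x$.
- The set $J$ is nonempty, since $S$ contains no line.
- No $\ell_j$ with $j\in J$ is constant on an interval. Neither is $M$, since a convex function that takes one value at three points is constant between them. In particular, $M<0$ on $(0,1)$.

Let $C\subset S$ be nonempty, compact and convex. We define its *center* $\operatorname{cen}(C)$ as follows.

If $\rho<+\infty$, let $\Theta(z)=\int_z^1\zeta^{-\rho}d\zeta$ for $z\ge0$, and let
$$B_C(x):=\sum_{j\ge1:\ f_j\text{ not constant on }C}\Theta(-f_j(x)),\qquad x\in C.$$
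This function is lower semicontinuous, and it is finite on the relative interior of $C$. It is strictly convex on its domain, because $J\neq\emptyset$ for every pair and $\Theta$ is strictly convex and decreasing. Its unique minimizer is $\operatorname{cen}(C)$.

If $\rho=+\infty$, arrange $f_1(x),\dots,f_m(x)$ in nonincreasing order, and let $\operatorname{cen}(C)$ minimize the resulting vector lexicographically over $C$. A minimizer exists by compactness. This is the absolute minimizer of [2], and the centroid of [12] in the linear case.

In both cases put $\hat x=\operatorname{cen}(S)$. For $\rho=+\infty$ and $s\in[0,+\infty]$, define
$$S_s:=\{x\in S:f_i(x)\le\max\{f_i(\hat x),-s\},\ i=1,\dots,m\}.$$
Let $E_s$ be the subspace of directions along which $f_0$ and all $f_i$ with $f_i(\hat x)\ge-s$ are constant.

**LEMMA 5.1.** *Assume $(H_3)$ and let $\rho=+\infty$.*

(i) *The center of $C$ is unique. For $x\in C\setminus\{\operatorname{cen}(C)\}$, the function $M$ of the pair $(x,\operatorname{cen}(C))$ is strictly decreasing on $[0,1]$.*

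(ii) *We have $S_{+\infty}=\{\hat x\}$ and, for finite $s$,*
$$S_s=\{x\in\hat x+E_s:\ f_j(x)\le-s\ \text{ whenever }f_j(\hat x)<-s\}.$$

*Proof.* (i) Let $y$ be a lexicographic minimizer, and let $x\in C\setminus\{y\}$. If $M(\tau)<M(1)$ for some $\tau\in[0,1)$, then $x+\tau(y-x)$ is lexicographically better than $y$, because the values with indices outside $J$ are unchanged. So $M$ is minimal at $1$. Being convex and constant on no interval, it is strictly decreasing. If $x$ were also a lexicographic minimizer, $M$ would be strictly increasing as well, which is impossible.

(ii) Any point of $S_{+\infty}$ is a lexicographic minimizer, so it equals $\hat x$. For finite $s$, the inclusion $\supset$ is clear. Let $x\in S_s\setminus\{\hat x\}$, and consider the pair $(x,\hat x)$. An index $j\in J$ with $f_j(x)=M(0)$ satisfies $f_j(x)>M(1)\ge f_j(\hat x)$. By the definition of $S_s$, this forces $M(0)\le-s$. Hence $f_i(\hat x)\le M(1)<-s$ for all $i\in J$. So $x-\hat x\in E_s$, and the inclusion $\subset$ follows. $\square$

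Write $C^p$ for the set of maximizers of $\langle p,\cdot\rangle$ over $C$. We define the *limit curve* $X_p:[0,+\infty]\to S$ and the *threshold* $\gamma$ as follows.

- If $\rho<+\infty$, let $X_p(0)=\operatorname{cen}(S^p)$ and $X_p(+\infty)=\hat x$. For $0<s<+\infty$, let $X_p(s)$ be the minimizer of $s^\rho B_S-\langle p,\cdot\rangle$ over $S$. Let $\gamma=0$ if $S$ is a singleton, and $\gamma=+\infty$ otherwise.
- If $\rho=+\infty$, let $X_p(s)=\operatorname{cen}((S_s)^p)$ and $\gamma=\min\{s\ge0:E_s=\{0\}\}$. This minimum exists because $S$ contains no line. It is either $0$ or one of the slacks $-f_i(\hat x)$.

In both cases $X_p(s)=\hat x$ for all $s\ge\gamma$.

**5.2. Asymptotic behavior of the trajectories.** The main step concerns sequences.

**PROPOSITION 5.2.** *Assume $(H_3)$ and $(H_4)$. Let $\delta_k,\epsilon_k>0$ tend to $0$, with $s(\delta_k,\epsilon_k)\to s\in[0,+\infty]$. If $u_k$ minimizes $f(\cdot,\epsilon_k)-\delta_k\langle p,\cdot\rangle$, then $u_k\to X_p(s)$.*

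*Proof.* By Lemma 2.1, we may suppose that $u_k\to\bar u\in S$. We must show that $\bar u=X_p(s)$.

Put $w_k=\pi_{\epsilon_k}/\delta_k$. For large $k$ we have $w_k(z)\ge1$ if $0<z<s$, and $w_k(z)<1$ if $z>s$. Together with $(H_4)$, this gives

$$(9)\qquad w_k(z)/w_k(1)\to z^{-\rho}\quad\text{and}\quad w_k(1)\to s^\rho\qquad\text{if }\rho<+\infty,$$

$$(10)\qquad w_k(z)\to+\infty\ \text{ for }z<s,\qquad w_k(z)\to0\ \text{ for }z>s\qquad\text{if }\rho=+\infty.$$

Let $y\in S\setminus\{\bar u\}$ and $h=y-\bar u$, and let $J$, $\ell_j$, $M$ refer to the pair $(\bar u,y)$. Put $\ell_{jk}(\tau)=f_j(u_k+\tau h)$, so that $\ell_{jk}(\tau)\to\ell_j(\tau)$. Fix $0<\tau<\tau'<1$. For large $k$, the numbers $\ell_{jk}(\tau)$ and $\ell_{jk}(\tau')$ with $j\in J$ are negative.

The function minimized by $u_k$ is nondecreasing along the ray from $u_k$ in the direction $h$. On that ray, $f_0$ and the terms with $i\notin J$ are finite and constant. Comparing the values at $\tau$ and $\tau'$ and dividing by $\delta_k$, we obtain

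$$(11)\qquad I_k:=\sum_{j\in J}\int_{\ell_{jk}(\tau)}^{\ell_{jk}(\tau')}w_k(-z)\,dz\ \ge\ (\tau'-\tau)\langle p,h\rangle.$$

*The case $\rho<+\infty$.* Suppose $\bar u\ne X_p(s)$, and take $y=X_p(s)$. By (9), the monotonicity of $w_k$ and dominated convergence,
$$I_k/w_k(1)\to\Delta:=\sum_{j\in J}\big[\Theta(-\ell_j(\tau'))-\Theta(-\ell_j(\tau))\big].$$
If $C$ contains $[\bar u,y]$ and $B_C(y)<+\infty$, then $\Delta$ is the increment of $B_C$ from $\bar u+\tau h$ to $\bar u+\tau'h$.

If $0<s<+\infty$, then (11) gives $s^\rho\Delta\ge(\tau'-\tau)\langle p,h\rangle$. This is impossible, because the strictly convex function $s^\rho B_S-\langle p,\cdot\rangle$ decreases strictly toward its minimizer $y$.

If $s=+\infty$, then (11) gives $\Delta\ge0$. This is impossible for the same reason, since $y$ minimizes $B_S$.

If $s=0$, then $I_k\to0$, so $\langle p,h\rangle\le0$. As $y\in S^p$, it follows that $\bar u\in S^p$ and $\langle p,h\rangle=0$. Now (11) gives $\Delta\ge0$, contrary to $y=\operatorname{cen}(S^p)$.

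*The case $\rho=+\infty$.* We first prove two implications, for any $y\in S\setminus\{\bar u\}$.

(A) If $M<-s$ on $(0,1)$, then $\langle p,h\rangle\le0$.

(B) If $M$ is strictly decreasing on $[0,1]$, then $\langle p,h\rangle<0$ and $M(0)\le-s$.

Whenever $M(\tau')<-a<0$, each integral in (11) is at most a constant times $w_k(a)$ for large $k$. Indeed, the integral is either nonpositive or taken over an interval of bounded length in $(-\infty,-a)$. Under the hypothesis of (A) we can choose $a>s$. Then $\limsup I_k\le0$ by (10), and (A) follows.

Under the hypothesis of (B), choose $a$ and $b$ with $M(\tau')<-a<-b<M(\tau)$. Take $j\in J$ with $\ell_j(\tau)=M(\tau)$. For large $k$, its integral is at most $-(\ell_{jk}(\tau)+b)w_k(b)$. Since $w_k(a)/w_k(b)\to0$, there is $\eta>0$ such that
$$(\tau'-\tau)\langle p,h\rangle\le I_k\le-\eta\,w_k(b)\qquad\text{for large }k.$$
Hence $\langle p,h\rangle<0$ and $w_k(b)$ is bounded. By (10), $b\ge s$. Letting $-b\to M(\tau)$ and then $\tau\to0$ proves (B).

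We now locate $\bar u$ in three steps.

First, $\bar u\in S_s$. This is clear if $\bar u=\hat x$. Otherwise, apply Lemma 5.1(i) and (B) with $y=\hat x$. They give $f_j(\bar u)\le-s$ for $j\in J$, while $f_i(\bar u)=f_i(\hat x)$ for $i\notin J$. This settles the case $s=+\infty$, so let $s$ be finite.

Second, $\bar u\in(S_s)^p$. Let $y\in S_s\setminus\{\bar u\}$. By Lemma 5.1(ii), each $j\in J$ has $f_j(\hat x)<-s$, and so $M\le-s$ on $[0,1]$. Since $M$ is convex and not constant, $M<-s$ on $(0,1)$. By (A), $\langle p,y\rangle\le\langle p,\bar u\rangle$.

Third, suppose that $y=\operatorname{cen}((S_s)^p)$ differs from $\bar u$. Then $\langle p,h\rangle=0$, and $M$ is strictly decreasing by Lemma 5.1(i). This contradicts (B), so $\bar u=X_p(s)$. $\square$

**THEOREM 5.3.** *Assume $(H_3)$ and $(H_4)$. For each $p\in\mathbb R^n$, the curve $X_p$ is continuous on $[0,+\infty]$. For every parametrization, trajectories with residual $p$ exist, and each of them satisfies*

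$$(12)\qquad\lim_{t\to+\infty}|u(t)-X_p(s(t))|=0.$$

*Moreover:*

(i) *all trajectories, for all residuals, converge if and only if $\min\{s(t),\gamma\}$ has a limit in $[0,+\infty]$;*

(ii) *they all converge to $\hat x$ if and only if $\liminf s(t)\ge\gamma$.*

*Proof.* Existence follows from Lemma 2.1.

For $0<\sigma<+\infty$, hypothesis $(H_4)$ gives $\pi_\epsilon(\sigma)\to0$ and $s(\pi_\epsilon(\sigma),\epsilon)\to\sigma$ as $\epsilon\to0$. Let $\sigma_k\in(0,+\infty)$ tend to $s\in[0,+\infty]$. By Proposition 5.2, we can choose $\delta_k,\epsilon_k<1/k$ and a corresponding minimizer $u_k$ such that
$$|s(\delta_k,\epsilon_k)-\sigma_k|<1/k,\qquad|u_k-X_p(\sigma_k)|<1/k.$$
The same proposition gives $u_k\to X_p(s)$. Hence $X_p(\sigma_k)\to X_p(s)$, and $X_p$ is continuous.

Every sequence $t_k\to+\infty$ has a subsequence along which $s(t_k)$ has a limit $s\in[0,+\infty]$. Along it, both $u(t_k)$ and $X_p(s(t_k))$ tend to $X_p(s)$. This proves (12).

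Since $X_p(s)=X_p(\min\{s,\gamma\})$ and $X_p(\gamma)=\hat x$, the conditions in (i) and (ii) are sufficient. Their necessity follows from (12) once we show that

$$(13)\qquad\text{for }0\le s<s'\le\gamma,\text{ there is }p\text{ with }X_p(s)\ne X_p(s').$$

Let $\rho=+\infty$. Since $s<\gamma$, there is $d\in E_s\setminus\{0\}$. Let $z$ be the last point of the compact set $S_s$ on the ray from $\hat x$ in the direction $d$. By Lemma 5.1(ii), $f_j(z)=-s$ for some $j$ with $f_j(\hat x)<-s$. Thus $z\notin S_{s'}$. Choose $p$ with $\langle p,z\rangle>\max_{S_{s'}}\langle p,\cdot\rangle$. Then $\langle p,X_p(s)\rangle>\langle p,X_p(s')\rangle$.

Let $\rho<+\infty$, and suppose that $X_p(s)=X_p(s')$ for every $p$. By definition, $X_p(\lambda\sigma)=X_{\lambda^{-\rho}p}(\sigma)$ for $\lambda>0$ and $\sigma\in[0,+\infty]$. So $X_p(\lambda s)=X_p(\lambda s')$ for all $p$ and all $\lambda>0$.

It follows that $X_p(0)=X_p(+\infty)$. If $s=0$, let $\lambda\to+\infty$. If $s'=+\infty$, let $\lambda\to0$. Otherwise $X_p(s(s'/s)^k)$ does not depend on $k\in\mathbb Z$, and we let $k\to\pm\infty$. Hence $\hat x\in S^p$ for every $p$, so $S$ is a singleton and $\gamma=0$. This contradicts $s<\gamma$ and proves (13). $\square$

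EXAMPLE 2. *Logarithmic and inverse barriers.*

Assume $(H_3)$ and the existence of a strictly feasible point. The barriers $\theta_\epsilon(z)=-\epsilon\ln(-z)$ and $\theta_\epsilon(z)=-\epsilon/z$, taken to be $+\infty$ for $z\ge0$, satisfy $(H_4)$ with $\rho=1$ and $\rho=2$ respectively. In both cases $s(t)^\rho=e^t\epsilon(t)$.

If $S$ is a singleton, every parametrization gives convergence. Otherwise, all trajectories converge exactly when $e^t\epsilon(t)$ has a limit in $[0,+\infty]$. They all converge to $\hat x$ exactly when that limit is $+\infty$.

In particular, consider the logarithmic barrier for a linear program with a bounded, strictly feasible constraint set and several solutions. The condition $e^t\epsilon(t)\to+\infty$ of [3, Proposition 4.2] is then necessary. For $\epsilon(t)=e^{-t}(2+\sin t)$, some bounded solution of $(ACN)$ has no limit, which shows that the exceptional rates in Theorem 4.1(ii) do occur.

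EXAMPLE 3. *Exponential penalty.*

For $\theta_\epsilon(z)=\epsilon\exp(z/\epsilon)$, hypothesis $(H_4)$ holds with $\rho=+\infty$ and needs no constraint qualification. Here $s(t)=t\epsilon(t)$. The result of [3, Proposition 4.5] concerns linear programs and requires $t\epsilon(t)\to+\infty$.

For every program satisfying $(H_3)$, Theorem 5.3 gives the asymptotic position $X_p(t\epsilon(t))$ under any parametrization. Every trajectory converges as soon as $t\epsilon(t)$ has a limit in $[0,+\infty]$, and this includes all power and exponential decays. The exact condition for all trajectories to converge to $\hat x$ is $\liminf t\epsilon(t)\ge\gamma$, where $\gamma$ is finite.

For instance, take $f_0=0$ on $\mathbb R$, with the constraints $x-1\le0$ and $-x-1\le0$. Then
$$f(x,\epsilon)=2\epsilon e^{-1/\epsilon}\cosh(x/\epsilon),\qquad\gamma=1,\qquad X_p(s)=\operatorname{sign}(p)\max\{1-s,0\}.$$
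The best strong convexity parameter is $\beta(\epsilon)=2e^{-1/\epsilon}/\epsilon$. If $\epsilon(t)\to0$ is a $C^1$ parametrization equal to $1/(t+\sqrt t)$ for $t\ge1$, every solution of $(ACN)$ converges to $\hat x=0$, although $e^t\beta(\epsilon(t))\to0$. So (2) is not necessary, even for a smooth strongly convex family approximating a problem with several solutions.
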